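\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\eps}{\epsilon}
\newcommand{\la}{\lambda}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\ba}{\boldsymbol{\alpha}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\di}[1]{\langle #1\rangle}
\newcommand{\E}[1]{\mathbb{E}\left[#1\right]}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

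\begin{document}

\title[Complex moments on the unit circle]{Complex moments of the characteristic polynomial of a random permutation matrix on the unit circle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $Z_n(x)$ be the characteristic polynomial of a uniform $n\times n$ permutation matrix. Zeindler found the asymptotics of its complex moments for $|x|<1$ and of its positive integer moments for $|x|=1$, and asked for the complex moments on the circle. Let $x=e^{2\pi i\alpha}$, where $\alpha$ is irrational with Diophantine exponent $\tau\in[1,\infty]$. We prove an asymptotic formula for $\E{Z_n^s(x)}$ if $\Re s\geq0$ or $\Re s>-1/\tau$, and we show that the moments are not polynomially bounded if $\Re s<-1/\tau$. For $\Re s>-1$ the growth is a pure power law under a condition of Brjuno type on $\alpha$. This condition is also necessary when $s$ is real and not an integer.

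We also obtain the joint moments at arbitrary points of the closed disc other than roots of unity, provided that the exponents at boundary points have positive real part. At almost every tuple of boundary points we allow real parts greater than $-1$ and give an explicit error term.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Keating and Snaith \cite{KS} computed the complex moments of the characteristic polynomial of a Haar unitary matrix on the unit circle, and they based their model of the Riemann zeta function on this computation. For a uniformly chosen $n\times n$ permutation matrix $g$, the corresponding object is
\[
Z_n(x):=\det(I-xg).
\]
Hambly, Keevash, O'Connell and Stark \cite{HKOS} proved a central limit theorem for its logarithm. The moments were studied by Zeindler, whose main result is the following. The notation is explained in section~\ref{sec_def}.

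\begin{theorem}[{\cite[Theorem 3.1]{Ze}}]\label{thm_old}
If $\bs,\bx\in\C^p$ and $\max_j|x_j|<1$, then
\[
\lim_{n\to\infty}\E{\prod_{j=1}^pZ_n^{s_j}(x_j)}=\prod_{\bk\in\N^p\setminus\{0\}}(1-\bx^{\bk})^{-(-1)^{\bk}\binom{\bs}{\bk}}.
\]
\end{theorem}

For $|x|=1$ and $x$ not a root of unity, he found the growth of $\E{Z_n^{s_1}(x)Z_n^{s_2}(\bar x)}$ when $s_1,s_2\in\N$. He asked for the growth of $\E{Z_n^s(x)}$ when $s\in\C$ \cite[Section 5, question 3]{Ze}.

Dehaye and Zeindler \cite{DZ} extended theorem~\ref{thm_old} to other class functions, again inside the disc. Hughes, Najnudel, Nikeghbali and Zeindler \cite[Theorem 3.9]{HNNZ} treated points of the circle under generalized Ewens measures. Their class functions come from polynomials, so the exponents remain in $\N$. Cook and Zeitouni \cite[Sections 2 and 4]{CZ} estimated the Fourier--Laplace transform of a Poisson model for $\log|Z_n(x)|$ at sufficiently irrational points. The exponent in our corollary~\ref{cor_abs} appears there for $s>0$. We know of no earlier answer to Zeindler's question.

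The aim of this paper is to carry theorem~\ref{thm_old} to the unit circle. Let $x=e^{2\pi i\alpha}$ with $\alpha$ irrational, and let $\tau\in[1,\infty]$ be the Diophantine exponent of $\alpha$, defined in \eqref{eq_tau}. Almost every $\alpha$ has $\tau=1$. Put $b_k=(-1)^k\binom sk$. We prove the following.
\begin{enumerate}
\item[(i)] If $\Re s\geq0$ or $\Re s>-1/\tau$, then
\[
\E{Z_n^s(x)}=\sum_{k:\ \Re b_k\text{ maximal}}(1+o(1))\frac{L_k(n)}{\Gamma(b_k)}\,x^{kn}n^{b_k-1}
\]
with explicit amplitudes satisfying $|L_k(n)|=n^{o(1)}$ (theorem~\ref{thm_growth}). For $\Re s\geq0$ this holds for every irrational $\alpha$.
\item[(ii)] If $\Re s<-1/\tau$, then no polynomial bound holds. For $\tau<\infty$ the maximal order is $\exp\bigl(n^{1-1/(\tau|\Re s|)+o(1)}\bigr)$ (theorem~\ref{thm_growth}).
\item[(iii)] If $\Re s>-1$ and $\alpha$ satisfies a condition of Brjuno type, then the formula in (i) holds with non-zero constant amplitudes. For real non-integer $s>-1$ the condition is also necessary (theorem~\ref{thm_brjuno}).
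\end{enumerate}
The line $\Re s=-1/\tau$ is settled only in part. For joint moments, theorem~\ref{thm_disc} allows any points of the closed disc that are not roots of unity, with $\Re s_j>0$ whenever $|x_j|=1$. It contains both theorem~\ref{thm_old} and the integer case on the circle. Theorem~\ref{thm_generic} allows $\Re s_j>-1$ at almost every tuple of points of the circle and has an explicit error term.

The generating function of $\E{Z_n^s(x)}$ is formally $\prod_k(1-x^kt)^{-b_k}$. For $s\notin\N$ the singular points of the factors are dense in the circle. This blocks the partial fractions of \cite{Ze} and the singularity analysis of \cite{HNNZ}. We use instead that the cycle weights $(1-x^m)^s$ are almost periodic in $m$, and we prove a coefficient theorem for complex, possibly unbounded, almost periodic weights (theorem~\ref{thm_transfer}).

Several earlier methods are related to ours. Turning the recursion for the coefficients into an integral equation is an idea of Wirsing \cite{Wi}. Granville, Harper and Soundararajan \cite{GHS} study the same recursion. They give upper bounds for bounded weights and, in their Example~9, asymptotics for trigonometric polynomials. Tauberian theorems for permutations are due to Manstavi\v{c}ius \cite{Ma} and Zacharovas \cite{Za}, and slowly varying amplitudes are familiar for non-negative weights from the work of Yakymiv \cite{Ya}. The factorization in section~\ref{sec_generic} follows the hybrid method of \cite{FFGPP} and the convolution method described in \cite[Section 2.2]{HNNZ}.

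\section{Expectation of $Z_n^{\bs}(\bx)$ on the closed disc}

In this section we prove the coefficient theorem and use it to extend theorem~\ref{thm_old}.

\subsection{Definitions and notation}\label{sec_def}

We write $\N=\{0,1,2,\dots\}$, $\T$ for the unit circle, $e(u)=e^{2\pi iu}$ and $k_+=\max(k,1)$. The distance from $u\in\R$ to $\Z$ is $\di u$. For vectors we put $\norm\bx=\max_j|x_j|$, $\bx^\bk=\prod_jx_j^{k_j}$ and $(-1)^\bk\binom\bs\bk=\prod_j(-1)^{k_j}\binom{s_j}{k_j}$. Complex powers use the principal logarithm. Points and exponents are fixed, and implied constants may depend on them.

If $g$ has $C_m$ cycles of length $m$, then $Z_n(x)=\prod_m(1-x^m)^{C_m}$. As in \cite{Ze}, we take powers cycle by cycle.

\begin{definition}
Let $\bs,\bx\in\C^p$, where $\norm\bx\leq1$ and no $x_j$ is a root of unity. We set
\begin{equation}\label{eq_weights}
Z_n^\bs(\bx):=\prod_{m=1}^na_m^{C_m},\qquad a_m:=\prod_{j=1}^p(1-x_j^m)^{s_j}.
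\end{equation}
\end{definition}

For any complex sequence $a=(a_m)_{m\geq1}$ put $h_0=1$ and $h_n=\E{\prod_ma_m^{C_m}}$. The cycle index identity (see \cite[Section 2]{Ze}) and its derivative give
\begin{equation}\label{eq_gf}
F(t):=\sum_{n\geq0}h_nt^n=\exp\Bigl(\sum_{m\geq1}\frac{a_m}mt^m\Bigr),\qquad nh_n=\sum_{k=0}^{n-1}a_{n-k}h_k,
\end{equation}
where the series are formal. Let $\norm a_*:=\limsup_NN^{-1}\sum_{m\leq N}|a_m|$. Comparing coefficients and summing by parts, we get
\begin{equation}\label{eq_crude}
\sum_{k\leq N}|h_k|\leq\exp\Bigl(\sum_{m\leq N}\frac{|a_m|}m\Bigr)\ll N^\gamma\qquad\text{for each }\gamma>\norm a_*.
\end{equation}

\subsection{Almost periodic weights}

\begin{definition}
A \emph{trigonometric polynomial} is a finite sum $P_m=\sum_{\la\in\T}c(\la)\la^m$. The sequence $a$ is \emph{almost periodic} (in the sense of Besicovitch) if $\inf_P\norm{a-P}_*=0$.
\end{definition}

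Let $a$ be almost periodic. By approximation, the means
\[
b(\la):=\lim_{N\to\infty}\frac1N\sum_{m\leq N}a_m\bar\la^m\qquad(\la\in\T)
\]
exist, and $|b(\la)-c(\la)|\leq\norm{a-P}_*$ for all $\la$ and $P$. Thus, for each $\eps>0$, only finitely many $\la$ have $|b(\la)|>\eps$. We set
\begin{gather*}
\beta:=\sup_\la\Re b(\la)\geq0,\qquad\Lambda:=\{\la:\Re b(\la)=\beta\},\\
L_\la(n):=\exp\Bigl(\sum_{m\leq n}\frac{a_m\bar\la^m-b(\la)}m\Bigr).
\end{gather*}
If $\beta>0$, then $\Lambda$ is finite and non-empty, and $\sup_{\la\notin\Lambda}\Re b(\la)<\beta$.

\begin{theorem}\label{thm_transfer}
Let $a$ be almost periodic, and assume one of the following.
\begin{enumerate}
\item[(a)] There is an $r\geq1$ with $r\beta>1$ and $\sum_{m\leq N}|a_m|^r=O(N)$.
\item[(b)] $\beta=1$ and $|L_\la(n)|\asymp1$ for all $\la\in\Lambda$.
\end{enumerate}
Then, as $n\to\infty$,
\begin{equation}\label{eq_main}
h_n=\sum_{\la\in\Lambda}(1+o(1))\frac{L_\la(n)}{\Gamma(b(\la))}\,\la^nn^{b(\la)-1}
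\end{equation}
and
\begin{equation}\label{eq_size}
\max_{0\leq i<|\Lambda|}|h_{n+i}|\asymp n^{\beta-1}\sum_{\la\in\Lambda}|L_\la(n)|=n^{\beta-1+o(1)}.
\end{equation}
\end{theorem}

Condition (a) holds if $\beta>1$, and also if $a$ is bounded and $\beta>0$. We first look at the amplitudes.

\begin{lemma}\label{lem_slow}
Let $a$ be almost periodic, $\la\in\T$ and $\eps>0$. Then
\[
\Bigl|\frac{L_\la(k)}{L_\la(n)}\Bigr|\ll_\eps\max\Bigl(\frac kn,\frac nk\Bigr)^\eps\quad(k,n\geq1),\qquad F(\bar\la e^{-1/n})\sim n^{b(\la)}L_\la(n).
\]
\end{lemma}

\begin{proof}
Put $b=b(\la)$ and $D(y)=\sum_{1\leq m\leq y}(a_m\bar\la^m-b)$, so that $D(y)=o(y)$. The first claim follows by partial summation. For the second, let $v(u)=(e^{-u}-\mathbf 1_{u\leq1})/u$. The quotient $(1-e^{-1/n})^bF(\bar\la e^{-1/n})/L_\la(n)$ is the exponential of
\[
\frac1n\sum_{m\geq1}(a_m\bar\la^m-b)\,v(m/n)=-\int_0^\infty\frac{D(nu)}n\,dv(u).
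\]
Since $\int_0^\infty u\,|dv(u)|<\infty$, this tends to $0$ by dominated convergence.
\end{proof}

\begin{proof}[Proof of theorem~\ref{thm_transfer}]
We measure all errors against an envelope $M$ of the unknown sequence $h$. Only in the last step do we compare $M$ with the main term.

In case (a) choose $\delta$ with $\max\bigl(1/r,\sup_{\la\notin\Lambda}\Re b(\la)\bigr)<\delta<\beta$. In case (b) take $\delta=1$. By \eqref{eq_crude} there is a $\delta'>\beta$ with $h_k=O(k^{\delta'-1})$. For $y>0$ define
\[
\psi(y):=\max(y^\delta,y^{\delta'}),\qquad M(y):=\sup_{k\geq0}\frac{k_+|h_k|}{\psi(k_+/y)}\in(0,\infty).
\]
Since $\psi$ is submultiplicative,
\begin{equation}\label{eq_M1}
M(uy)\leq\psi(u)M(y)\qquad(u,y>0).
\end{equation}
For $y\geq1$ the definition gives
\begin{equation}\label{eq_M2}
|h_k|\leq M(y)\,y^{-\delta}k_+^{\delta-1}\quad(k\leq y),\qquad\sum_{k\leq y}|h_k|\ll M(y).
\end{equation}

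\underline{Step 1}: twisted partial sums.
Fix $\la\in\T$ and put $b=b(\la)$. Let
\[
H_\la(y)=\sum_{0\leq k\leq y}h_k\bar\la^k,\qquad T(y)=\int_0^yH_\la(u)\,du=\sum_{0\leq k\leq y}(y-k)h_k\bar\la^k.
\]
The recursion in \eqref{eq_gf} gives
\[
yH_\la(y)-T(y)=\sum_{k\leq y}kh_k\bar\la^k=\sum_{k\leq y}h_k\bar\la^k\sum_{1\leq m\leq y-k}a_m\bar\la^m.
\]
The inner sum is $b(y-k)+o(y)$, uniformly in $k$. By \eqref{eq_M2},
\begin{equation}\label{eq_ode}
yH_\la(y)-(1+b)T(y)=o(yM(y))\qquad(y\to\infty).
\end{equation}
The left side is $y^{2+b}\bigl(y^{-1-b}T(y)\bigr)'$ for $y\notin\N$. Fix $u>0$. Integrating between $n$ and $un$ and using \eqref{eq_M1}, we get $T(un)=u^{1+b}T(n)+o(nM(n))$. Applying \eqref{eq_ode} at $n$ and at $un$, we obtain
\begin{equation}\label{eq_scale}
H_\la(un)=u^bH_\la(n)+o(M(n)).
\end{equation}

Let $\la\notin\Lambda$, so that $\Re b<\delta$. For $u<1$, \eqref{eq_M1}, \eqref{eq_M2} and \eqref{eq_scale} give $\limsup_n|H_\la(n)|/M(n)\ll u^{\delta-\Re b}$. Letting $u\to0$, we find
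\begin{equation}\label{eq_minor}
H_\la(n)=o(M(n))\qquad(\la\notin\Lambda).
\end{equation}
Now let $\la\in\Lambda$. We have $|H_\la(un)|\ll(1+u^{\delta'})M(n)$ uniformly in $u>0$. Dominated convergence and \eqref{eq_scale} give
\begin{equation}\label{eq_major}
F(\bar\la e^{-1/n})=\int_0^\infty H_\la(un)e^{-u}\,du=\Gamma(1+b)H_\la(n)+o(M(n)).
\end{equation}

\underline{Step 2}: single coefficients.
Fix $0<\eta<1$ and a trigonometric polynomial $P_m=\sum c(\la)\la^m$ with $\eps:=\norm{a-P}_*\leq1$. The recursion gives $nh_n=\Sigma_1+\Sigma_2+\Sigma_3$, where
\begin{gather*}
\Sigma_1=\sum_{k\leq\eta n}a_{n-k}h_k,\qquad\Sigma_2=\sum_{\eta n<k<n}(a_{n-k}-P_{n-k})h_k,\\
\Sigma_3=\sum_\la c(\la)\la^n\bigl(H_\la(n-1)-H_\la(\eta n)\bigr).
\end{gather*}
In this step $n$ is large, and the implied constants do not depend on $\eta$ or $P$.

In case (a), H\"older's inequality, \eqref{eq_M2} and $\delta>1/r$ give $|\Sigma_1|\ll\eta^{\delta-1/r}M(n)$. In case (b) we have $|\Sigma_1|\leq M(n)n^{-1}\sum_{(1-\eta)n\leq m\leq n}|a_m|$, and $a$ is a limit of bounded sequences for $\norm\cdot_*$. In both cases $\limsup_n|\Sigma_1|/M(n)\to0$ as $\eta\to0$.

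For $\eta n<k\leq n$ we have $|h_k|\leq M(n)/(\eta n)$. Therefore $\limsup_n|\Sigma_2|/M(n)\leq\eps/\eta$.

In $\Sigma_3$ we may replace $n-1$ by $n$ at a cost of $o(M(n))$, since $|h_n|\leq M(n)/n$. The finitely many terms with $\la\notin\Lambda$ are $o(M(n))$ by \eqref{eq_scale} and \eqref{eq_minor}. For $\la\in\Lambda$ we use $|c(\la)-b(\la)|\leq\eps$ and $|H_\la(\eta n)|\ll\eta^\delta M(n)$. Thus
\[
\Sigma_3=\sum_{\la\in\Lambda}b(\la)\la^nH_\la(n)+O\bigl((\eps+\eta^\delta)M(n)\bigr)+o(M(n)).
\]
We let $n\to\infty$, then $\eps\to0$, then $\eta\to0$. With \eqref{eq_major} this gives
\begin{equation}\label{eq_almost}
nh_n=\sum_{\la\in\Lambda}\frac{\la^n}{\Gamma(b(\la))}F(\bar\la e^{-1/n})+o(M(n)).
\end{equation}

\underline{Step 3}: the size of the envelope.
Put $W(n)=n^\beta\sum_{\la\in\Lambda}|L_\la(n)|$. Then $W(k)\ll\psi(k/n)W(n)$ for all $k,n\geq1$. In case (a) this follows from lemma~\ref{lem_slow} and $\delta<\beta<\delta'$. In case (b) it follows from $W(n)\asymp n$. By \eqref{eq_almost} and lemma~\ref{lem_slow}, there is a constant $C$ with
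\[
k_+|h_k|\leq CW(k_+)+\tfrac12M(k_+)\qquad\text{for all }k\geq0.
\]
Divide by $\psi(k_+/n)$, use \eqref{eq_M1}, and take the supremum over $k$. We get $M(n)\leq C'W(n)+\frac12M(n)$, so $M(n)\ll W(n)$. Now \eqref{eq_main} follows from \eqref{eq_almost} and lemma~\ref{lem_slow}.

Finally, $a_n=o(n)$ because $a$ has a mean. Hence $L_\la(n+1)\sim L_\la(n)$. The Vandermonde matrix $(\la^i)$, with $\la\in\Lambda$ and $0\leq i<|\Lambda|$, is invertible. So \eqref{eq_main} and lemma~\ref{lem_slow} imply \eqref{eq_size}.
\end{proof}

We will check almost periodicity of singular weights with the next lemma.

\begin{lemma}\label{lem_ap}
Let $(m\ba)_{m\geq1}$ be equidistributed in $(\R/\Z)^p$, let $x_j=e(\alpha_j)$, and let $0\leq\kappa<1$. Put $w(\bu)=\prod_j|1-e(u_j)|^{-\kappa}$, and assume that
\begin{equation}\label{eq_wmean}
\frac1N\sum_{m\leq N}w(m\ba)\to\int w.
\end{equation}
Let $f$ be continuous on the part of $(\R/\Z)^p$ where no coordinate vanishes, with $|f|\ll w$. Then $a_m=f(m\ba)$ is almost periodic. Moreover $b(\bx^\bk)=\hat f(\bk)$ for $\bk\in\Z^p$, and all other $b(\la)$ are zero.
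\end{lemma}

\begin{proof}
Let $0\leq\chi\leq1$ be continuous and vanish near the sets $\{u_j=0\}$. Then $f\chi$ is continuous, so the claims hold for $f\chi$ by the Weierstrass approximation theorem. By \eqref{eq_wmean} and equidistribution, the sequence $(w-w\chi)(m\ba)$ has mean $\int w(1-\chi)$. Up to a constant, this bounds both $\norm{(f-f\chi)(m\ba)}_*$ and $\int|f-f\chi|$, and it can be made arbitrarily small.
\end{proof}

\subsection{Asymptotics for $\norm\bx\leq1$}

The following theorem needs no Diophantine condition. It also allows multiplicative relations between the points.

\begin{theorem}\label{thm_disc}
Let $\bs,\bx\in\C^p$, where $\norm\bx\leq1$ and no $x_j$ is a root of unity. Assume that $\Re s_j>0$ whenever $|x_j|=1$. Then the weights \eqref{eq_weights} are almost periodic with
\[
b(\la)=\sum_{\bk\in\N^p:\ \bx^\bk=\la}(-1)^\bk\binom\bs\bk\quad(\la\in\T),\qquad\beta>0,
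\]
and $h_n=\E{Z_n^\bs(\bx)}$ satisfies \eqref{eq_main} and \eqref{eq_size}.
\end{theorem}

\begin{proof}
Let $J=\{j:|x_j|=1\}$ and $G(z)=\prod_{j\in J}(1-z_j)^{s_j}$ for $z\in\T^J$. The Taylor series of $G$ converges absolutely on $\T^J$, because $\binom sk=O(k^{-1-\Re s})$. With $z^{(m)}=(x_j^m)_{j\in J}$ we have
\[
a_m=G(z^{(m)})+o(1),\qquad G(z^{(m)})=\sum_\la b(\la)\la^m\quad(m\geq0),
\]
where $b(\la)$ is as in the statement. So $a$ is bounded and almost periodic, with these means. By theorem~\ref{thm_transfer}(a) it remains to show that $\beta>0$. This is clear if $J$ is empty.

Suppose that $J\neq\emptyset$ and $\beta=0$. Taking $m=0$ gives $\sum_\la b(\la)=0$, so every $b(\la)$ is purely imaginary. Define $G^*$ like $G$, with the exponents $\bar s_j$. Then $G+G^*$ vanishes at every $z^{(m)}$. It therefore vanishes on the closure $\mathcal G$ of these points, which is a closed subgroup of $\T^J$.

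The group $\mathcal G$ has finitely many components and no $x_j$ is a root of unity. Hence no coordinate is constant on the identity component. We can thus choose real numbers $v_j\neq0$ with $(e(v_ju))_{j\in J}\in\mathcal G$ for all $u\in\R$. For small $u>0$ we have $G/G^*=-1$ at this point. Taking arguments, we see that
\[
\sum_{j\in J}\Im(s_j)\log|1-e(v_ju)|
\]
equals a constant in $\frac\pi2+\pi\Z$ for all small $u>0$. Collect the terms with equal $|v_j|$. The constant is not zero, so some collected coefficient is not zero. Let $V$ be the largest $|v_j|$ with a non-zero collected coefficient. The collected sum is real analytic on $(0,1/V)$ and unbounded as $u\to1/V$. It cannot be constant near $0$, which is a contradiction.
\end{proof}

\textbf{Remark}: if $\norm\bx<1$, then $\Lambda=\{1\}$ and $b(1)=1$. So $h_n\to\exp\bigl(\sum_m(a_m-1)/m\bigr)$, and the binomial series turns this into the product in theorem~\ref{thm_old}.

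\section{Growth rates for $|x|=1$}\label{sec_circle}

We now take one point of the circle together with its conjugate, and we allow exponents with negative real part. Let $x=e(\alpha)$ with $\alpha$ irrational, and put
\begin{equation}\label{eq_tau}
\tau:=\limsup_{m\to\infty}\frac{\log(1/\di{m\alpha})}{\log m}\in[1,\infty].
\end{equation}
Throughout this section $s_1,s_2\in\C$ and
\[
s:=s_1+s_2,\qquad\sigma:=\Re s,\qquad h_n:=\E{Z_n^{s_1}(x)Z_n^{s_2}(\bar x)}.
\]
The choice $s_2=0$ gives $\E{Z_n^s(x)}$, and $s_1=s_2$ gives $\E{|Z_n(x)|^s}$. The weights are $a_m=f(m\alpha)$, where $f$ has period $1$ and
\begin{equation}\label{eq_f}
f(u)=(2\sin\pi u)^se^{i\pi(s_1-s_2)(u-1/2)}\quad(0<u<1),\qquad f(0):=0.
\end{equation}
In particular $|a_m|\asymp\di{m\alpha}^\sigma$. For $\sigma>-1$, Cauchy's beta integral \cite[(5.12.6)]{NIST} gives the Fourier coefficients of $f$:
\begin{equation}\label{eq_bk}
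b_k=b_k(s_1,s_2):=\frac{(-1)^k\,\Gamma(1+s)}{\Gamma(1+s_1-k)\,\Gamma(1+s_2+k)}\qquad(k\in\Z).
\end{equation}
For $\sigma>-1$ we set $\beta=\sup_k\Re b_k$, $K=\{k:\Re b_k=\beta\}$ and
\[
L_k(n)=\exp\Bigl(\sum_{m\leq n}\frac{a_m\bar x^{km}-b_k}m\Bigr).
\]

\begin{theorem}\label{thm_growth}\hfill
\begin{enumerate}
\item Assume either that $\sigma\geq0$ and $\beta>0$, or that $-1<\sigma<0$ and $|\sigma|\tau<\min(1,\beta)$. Then
\begin{equation}\label{eq_growth}
h_n=\sum_{k\in K}(1+o(1))\frac{L_k(n)}{\Gamma(b_k)}\,x^{kn}n^{b_k-1},
\end{equation}
and \eqref{eq_size} holds with $\Lambda=\{x^k:k\in K\}$.
\item If $\sigma<0$ and $1<|\sigma|\tau<\infty$, then
\[
\limsup_{n\to\infty}\frac{\log\log(3+|h_n|)}{\log n}=1-\frac1{|\sigma|\tau}.
\]
If $\sigma<0$ and $\tau=\infty$, then this upper limit is at least $1$.
\item For almost every $\alpha$ and all $s_1,s_2$ with $\sigma=-1$, the sequence $h_n$ is not bounded by any power of $n$.
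\end{enumerate}
\end{theorem}

The second theorem concerns the amplitudes. Let $p_j/q_j$ be the convergents of $\alpha$, and define
\[
B_\sigma(\alpha):=\sum_j\frac{\log q_{j+1}}{q_j^{1+\sigma}}\quad(\sigma\geq0),\qquad B_\sigma(\alpha):=\sum_j\frac{q_{j+1}^{|\sigma|}}{q_j}\quad(-1<\sigma<0).
\]
The condition $B_0(\alpha)<\infty$ is that of Brjuno \cite{Br}. For related series see \cite{LMNN}.

\begin{theorem}\label{thm_brjuno}
Let $\sigma>-1$.
\begin{enumerate}
\item Suppose that $B_\sigma(\alpha)<\infty$. Assume $\beta>0$ if $\sigma\geq0$, and $\beta\geq1$ if $\sigma<0$. Then each $L_k(n)$ has a limit $L_k(\infty)\in\C\setminus\{0\}$, and \eqref{eq_growth} holds with $L_k(\infty)$ in place of $L_k(n)$.
\item Suppose that $B_\sigma(\alpha)=\infty$. Let $s_1,s_2$ be real with $\omega:=\sin\pi s_1+\sin\pi s_2\neq0$, and assume that $s>0$ or that $s_1,s_2\leq0$. Then
\[
\limsup_{n\to\infty}\frac{|h_n|}{n^{\beta-1}}=\begin{cases}0,&\omega>0,\\ \infty,&\omega<0.\end{cases}
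\]
\end{enumerate}
\end{theorem}

\textbf{Remark}: the conditions on $\beta$ are automatic in the two main cases. If $s_2=0$, then $\beta\geq b_0=1$. If $s_1=s_2$ is real, then $\beta\geq b_0\geq1$ by Jensen's inequality. Also $\beta>0$ whenever $\sigma>0$. Indeed, in that case $\sum_kb_k=f(0)=0$. If $\beta$ were $0$, all $b_k$ would be purely imaginary, so $f(u)/\overline{f(1-u)}=-1$ on $(0,1)$. By \eqref{eq_f} this quotient has argument $2\Im(s)\log(2\sin\pi u)$, which vanishes at $u=1/6$.

\subsection{Corollaries}

Taking $s_2=0$ gives the statements (i)--(iii) of the introduction. For small real exponents we can say exactly when the moments still have a non-zero limit on the circle.

\begin{corollary}
Let $-1<s<2$ and $s\neq0,1$. Then $\E{Z_n^s(x)}$ has a finite non-zero limit if and only if $B_s(\alpha)<\infty$. In that case the limit is $\exp\bigl(\sum_m((1-x^m)^s-1)/m\bigr)$.
\end{corollary}

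\begin{proof}
Here $b_0=1$ and $b_k<1$ for $k\neq0$. Apply theorem~\ref{thm_brjuno}.
\end{proof}

\begin{corollary}\label{cor_abs}
Let $s>-1$ be real and not an even integer, and put $b_0=\Gamma(1+s)/\Gamma(1+s/2)^2$. Then
\[
\E{|Z_n(x)|^s}\sim Cn^{b_0-1}\text{ for some }C\in(0,\infty)\quad\Longleftrightarrow\quad B_s(\alpha)<\infty.
\]
\end{corollary}

\begin{proof}
Take $s_1=s_2=s/2$ in theorem~\ref{thm_brjuno}. Since $f>0$ on $(0,1)$, we have $K=\{0\}$.
\end{proof}

\begin{example}
For $s_1=-1$ and $s_2=0$, \eqref{eq_gf} gives $F(xt)=(1-t)F(t)$. Therefore $\E{Z_n^{-1}(x)}=\prod_{m=1}^n(1-x^m)^{-1}$. This product of small divisors lies on the line treated in theorem~\ref{thm_growth}(3).
\end{example}

\subsection{Proof of theorem~\ref{thm_growth}}

We start with a standard counting estimate.

\begin{lemma}\label{lem_count}
Let $\tau<\tau'<\infty$ and $\kappa>0$ with $\kappa\tau'\neq1$. Then
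\[
\sum_{m\leq N}\di{m\alpha}^{-\kappa}\ll N^{\max(1,\kappa\tau')}.
\]
\end{lemma}

\begin{proof}
We have $\di{m\alpha}\geq cm^{-\tau'}$ for all $m\geq1$ and some $c>0$. The integers $m\geq0$ with $\di{m\alpha}\leq v$ are therefore at least $(c/2v)^{1/\tau'}$ apart. One of them is $0$, so $O(Nv^{1/\tau'})$ of them lie in $[1,N]$. Now sum over dyadic $v$ with $cN^{-\tau'}\leq v\leq1$.
\end{proof}

\underline{Part (1)}.
If $\sigma\geq0$, then $f$ is bounded. We apply lemma~\ref{lem_ap} with $\kappa=0$, and then theorem~\ref{thm_transfer}(a).

If $\sigma<0$, put $\kappa=|\sigma|$ and choose $r$ with $\max(1,1/\beta)<r<1/(\kappa\tau)$. Let $w(u)=|1-e(u)|^{-\kappa}$. Lemma~\ref{lem_count} gives $\sum_{m\leq N}w(m\alpha)^r\ll N$. For $A>0$ the function $\min(w,A)$ is continuous, and $0\leq w-\min(w,A)\leq A^{1-r}w^r$. Letting $A\to\infty$ proves \eqref{eq_wmean}. So lemma~\ref{lem_ap} and theorem~\ref{thm_transfer}(a) apply again.

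\underline{Part (2)}.
Put $\kappa=|\sigma|$. For the upper bound let $\tau<\tau'<\infty$. By lemma~\ref{lem_count} and partial summation, $\sum_m|a_m|e^{-m/y}/m\ll y^{\kappa\tau'-1}$ for $y\geq1$. Cauchy's inequality on $|t|=e^{-1/y}$ gives
\[
|h_n|\leq\exp\bigl(n/y+O(y^{\kappa\tau'-1})\bigr).
\]
Take $y=n^{1/(\kappa\tau')}$, and let $\tau'$ tend to $\tau$.

For the lower bound we allow $\tau=\infty$. Suppose that $|h_n|\ll\exp(n^\gamma)$ with $0<\gamma<1$. We have to show that $\kappa\tau\leq1/(1-\gamma)$. The function $F$ is holomorphic in the unit disc, and
\[
\max_{|t|=e^{-1/y}}\log|F(t)|\ll y^{\gamma/(1-\gamma)}\qquad(y\geq1).
\]

We claim that $F$ has no zeros in the disc. Otherwise let $z_1,\dots,z_d$ be the zeros of smallest modulus $\rho\in(0,1)$, repeated according to multiplicity. Since $tF'/F=\sum a_mt^m$ near $0$, we get
\[
\rho^ma_m=-\sum_{i=1}^d(\rho/z_i)^m+o(1).
\]
The right side is bounded and has positive mean square. The left side tends to $0$ along the integers with $\di{m\alpha}\geq1/m$, which have density one. This contradiction proves the claim.

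Hence $\log F(t)=\sum a_mt^m/m$ in the whole disc. The Borel--Carath\'eodory inequality for Taylor coefficients gives
\begin{equation}\label{eq_BC}
\frac{|a_m|}m\leq2e\max_{|t|=e^{-1/m}}\log|F(t)|.
\end{equation}
Thus $\di{m\alpha}^{-\kappa}\ll m^{1/(1-\gamma)}$, as required.

\underline{Part (3)}.
If $\sigma=-1$ and $h_n$ is polynomially bounded, then \eqref{eq_BC} gives $\di{m\alpha}\gg1/(m\log m)$ for $m\geq2$. By Khinchin's theorem \cite{Kh}, almost every $\alpha$ satisfies $\di{m\alpha}<1/(m\log m\log\log m)$ infinitely often. \qed

\subsection{Proof of theorem~\ref{thm_brjuno}}

Let $\sigma>-1$. Fix $k\in\Z$ and put $\phi(u)=f(u)e(-ku)$. Then $\phi(0)=0$, and $\phi^{(i)}(u)\ll\di u^{\sigma-i}$ for $u\notin\Z$ and $i=0,1,2$. The amplitude $L_k$ depends on the errors of the Riemann sums of $\phi$,
\[
R(q):=\frac1q\sum_{l=1}^{q-1}\phi(l/q)-b_k.
\]

\begin{lemma}\label{lem_riemann}
We have $R(q)=O(q^{-1-\sigma})$. If $\sigma>0$, then as $q\to\infty$
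\[
R(q)=-\frac{\Gamma(1+s)\zeta(1+s)}\pi\bigl(\sin\pi s_1+\sin\pi s_2+o(1)\bigr)q^{-1-s}.
\]
\end{lemma}

\begin{proof}
Let $\sigma\leq0$. On the interval of length $1/q$ centred at $l/q$, the midpoint rule has error $O(q^{-3}\di{l/q}^{\sigma-2})$. These errors add up to $O(q^{-1-\sigma})$. The integral over the remaining interval $|u|<1/(2q)$ obeys the same bound.

Let $\sigma>0$. By \eqref{eq_bk} and the reflection formula,
\[
b_l=-\frac{\Gamma(1+s)}\pi(\sin\pi s_1+o(1))\,l^{-1-s}\qquad(l\to+\infty).
\]
The same holds for $b_{-l}$ with $s_2$ in place of $s_1$. The Fourier series of the continuous function $\phi$ thus converges absolutely, and $R(q)=\sum_{l\neq0}b_{k+lq}$. Both claims follow.
\end{proof}

We cut the sum that defines $L_k(n)$ at the denominators $q_j$. This is the classical way to treat such Diophantine sums; compare \cite{Kr}. We use the following facts from \cite{Kh}, for $j\geq2$:
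\begin{gather*}
\frac1{2q_{j+1}}<|q_j\alpha-p_j|<\frac1{q_{j+1}},\qquad q_{j+2}\geq2q_j\geq4,\\
\di{m\alpha}>\frac1{2q_{j+1}}\quad\text{for }0<m<q_{j+1}.
\end{gather*}

\begin{lemma}\label{lem_block}
There is a summable sequence $(\eps_j)$ of positive numbers such that, for $j\geq2$ and $q_j\leq N<q_{j+1}$,
\begin{equation}\label{eq_block}
\sum_{m=q_j}^N\frac{\phi(m\alpha)-b_k}m=R(q_j)\sum_{m=q_j}^N\frac1m+\sum_{1\leq l\leq N/q_j}\frac{\phi(lq_j\alpha)}{lq_j}+O(\eps_j).
\end{equation}
\end{lemma}

\begin{proof}
Fix $\kappa\in(0,1)$ with $\kappa\geq-\sigma$. Write $p/q=p_j/q_j$ and $p'/q'=p_{j+1}/q_{j+1}$. The points $m\alpha$ with $0\leq m<q'$ are $1/(2q')$-separated modulo $1$. So, for any set $I$ of $O(q'/q)$ integers in $(0,q')$,
\begin{equation}\label{eq_sparse}
\sum_{m\in I}|\phi(m\alpha)|\ll\sum_{l=1}^{|I|}(q'/l)^\kappa\ll q'q^{\kappa-1}.
\end{equation}

We first show that
\begin{equation}\label{eq_rational}
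\sum_{0<m<q',\ q\nmid m}\frac{|\phi(m\alpha)-\phi(mp/q)|}m\ll q^{\kappa-1}.
\end{equation}
Call $m$ exceptional if $m>q'/2$ and $mp\equiv\pm1\pmod q$. For the other $m$ in the sum we have
\[
|m\alpha-mp/q|<\frac m{qq'}\leq\frac12\di{mp/q}.
\]
By the bound on $\phi'$, the summand is then $O\bigl((qq')^{-1}\di{mp/q}^{-1-\kappa}\bigr)$. Each residue class occurs at most $2q'/q$ times, so these $m$ contribute $O(q^{\kappa-1})$. There are $O(q'/q)$ exceptional $m$. They also contribute $O(q^{\kappa-1})$, by \eqref{eq_sparse}, $m>q'/2$ and $\phi(\pm1/q)\ll q^\kappa$. This proves \eqref{eq_rational}.

Next put
\[
\Delta_j:=\sup_{N\geq0}\Bigl|\sum_{m=1}^N\bigl(\phi(mp_j/q_j)-b_k-R(q_j)\bigr)\Bigr|.
\]
The sum over a full period is zero, so the supremum is attained for some $N<q_j$. Let $N<q'$. By \eqref{eq_rational} for the index $j+1$,
\[
\sum_{m\leq N}|\phi(m\alpha)-\phi(mp'/q')|\ll(q')^\kappa\leq q'q^{\kappa-1}.
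\]
By \eqref{eq_rational} for the index $j$, and \eqref{eq_sparse} for the multiples of $q$,
\[
\sum_{m\leq N}|\phi(m\alpha)-\phi(mp/q)|\ll q'q^{\kappa-1}.
\]
Lemma~\ref{lem_riemann} gives $N|R(q)-R(q')|\ll q'q^{\kappa-1}$. Together these bounds show that $\Delta_{j+1}\leq\Delta_j+O(q_{j+1}q_j^{\kappa-1})$. Since $\sum_{i>j}1/q_i\ll1/q_{j+1}$, we get
\[
\sum_j\frac{\Delta_j}{q_j}\ll1+\sum_jq_j^{\kappa-1}<\infty.
\]

On the left of \eqref{eq_block} we now replace $\phi(m\alpha)$ by $\phi(mp/q)$. As $\phi(0)=0$, the multiples of $q$ produce the second sum on the right. The other $m$ produce an error $O(q^{\kappa-1})$ by \eqref{eq_rational}. By partial summation, what remains is $R(q)\sum_{m=q}^N1/m+O(\Delta_j/q)$. We can therefore take $\eps_j=q_j^{\kappa-1}+\Delta_j/q_j$.
\end{proof}

We can now prove the theorem. Keep the notation $q=q_j$, $q'=q_{j+1}$, and call the two main terms on the right of \eqref{eq_block} $U_j(N)$ and $V_j(N)$. For $1\leq l<q'/q$ we have $\di{lq\alpha}=l|q\alpha-p|\asymp l/q'$. With lemma~\ref{lem_riemann} this gives
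\begin{equation}\label{eq_UV}
U_j(N)\ll\frac{1+\log(q'/q)}{q^{1+\sigma}},\qquad
V_j(N)\ll\frac1{q^{1+\sigma}}\cdot\begin{cases}1,&\sigma>0,\\1+\log(q'/q),&\sigma=0,\\(q'/q)^{|\sigma|},&\sigma<0.\end{cases}
\end{equation}

\underline{Part (1)}.
Both bounds in \eqref{eq_UV} are at most a constant times the $j$-th term of $B_\sigma(\alpha)$. So $\sum_m(\phi(m\alpha)-b_k)/m$ converges, and $L_k(n)$ has a finite non-zero limit. For $\sigma\geq0$ we conclude with theorem~\ref{thm_growth}(1).

Let $\sigma<0$. We apply the convergence just proved with $k=0$ and both exponents equal to $\sigma/2$. Kronecker's lemma then gives \eqref{eq_wmean} with $\kappa=|\sigma|$. By lemma~\ref{lem_ap} the weights $f(m\alpha)$ are almost periodic. Now use theorem~\ref{thm_transfer}(a) with $r=1$ if $\beta>1$, and theorem~\ref{thm_transfer}(b) if $\beta=1$.

\underline{Part (2), $s>0$}.
By \eqref{eq_UV} the terms $V_j$ have a bounded total contribution. By lemma~\ref{lem_riemann}, $-\omega\Re R(q_j)$ is positive and of order $q_j^{-1-s}$ for large $j$. Also $\sum_jq_j^{-1-s}\log(q_{j+1}/q_j)=\infty$, because $B_s(\alpha)=\infty$ and $\sum_jq_j^{-1-s}\log q_j<\infty$. So, for every $k$, lemma~\ref{lem_block} shows that $|L_k(n)|$ tends to $0$ if $\omega>0$ and to $\infty$ if $\omega<0$. We have $\beta>0$ by the remark after theorem~\ref{thm_brjuno}. The claim follows from theorem~\ref{thm_growth}(1) and \eqref{eq_size}.

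\underline{Part (2), $s_1,s_2\leq0$}.
Here $-1<s<0$ and $\omega<0$. By theorem~\ref{thm_growth}(2) we may assume $\tau<\infty$, so the series in \eqref{eq_gf} converge for $|t|<1$. We have $b_0>0$ and
\[
b_{k+1}=\frac{k-s_1}{k+1+s_2}\,b_k\qquad(k\geq0),
\]
where the fraction lies in $[0,1)$. Negative indices are symmetric, so $\beta=b_0$.

Take $k=0$. By \eqref{eq_f}, $\Re f\geq\cos(\pi s/2)|f|$. Keeping only the term $l=1$, we get $\Re V_j(N)\geq cq^{-1-s}(q'/q)^{|s|}$ for some $c>0$. A power dominates a logarithm, so \eqref{eq_UV} gives
\[
\Re\bigl(U_j(N)+V_j(N)\bigr)\geq\frac c2\,\frac{(q')^{|s|}}q-O(q^{-1-s}).
\]
By lemma~\ref{lem_block}, the partial sums of $\sum_m\Re(a_m-b_0)/m$ tend to $+\infty$. So do its Abel means, which means that $(1-t)^{b_0}|F(t)|\to\infty$ as $t\uparrow1$. This is incompatible with $h_n=O(n^{b_0-1})$. \qed

\section{Error terms at generic points}\label{sec_generic}

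We return to several points and prove a formula with lower order terms and an explicit error. Let $D_N$ be the discrepancy of $\ba,2\ba,\dots,N\ba$ modulo $1$, taken over all boxes in $[0,1)^p$ with sides parallel to the axes.

\begin{definition}
A vector $\ba\in\R^p$ is \emph{generic} if $\prod_j\di{m\alpha_j}\gg_\eps m^{-1-\eps}$ and $D_N\ll_\eps N^{-1+\eps}$ for every $\eps>0$.
\end{definition}

Almost every $\ba$ is generic, by the Borel--Cantelli lemma and \cite{S1}. So is every $\ba$ with algebraic coordinates such that $1,\alpha_1,\dots,\alpha_p$ are linearly independent over $\Q$, by \cite{S2} and \cite{Ni}.

\begin{theorem}\label{thm_generic}
Let $\ba$ be generic and $x_j=e(\alpha_j)$. Let $0\leq\kappa<1$, and let $\bs,\bs'\in\C^p$ satisfy $\Re(s_j+s_j')\geq-\kappa$ for all $j$. Put
\[
a_m=\prod_j(1-x_j^m)^{s_j}(1-\bar x_j^m)^{s_j'},\qquad b_\bk=\prod_jb_{k_j}(s_j,s_j')\quad(\bk\in\Z^p),
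\]
and $\beta=\sup_\bk\Re b_\bk$. Then the series in
\[
L_\bk(\infty):=\exp\Bigl(\sum_{m\geq1}\frac{a_m\bx^{-m\bk}-b_\bk}m\Bigr)
\]
converge, and for every $\eps>0$
\[
\E{Z_n^\bs(\bx)Z_n^{\bs'}(\bar\bx)}=\sum_{\Re b_\bk>\eps}\frac{L_\bk(\infty)}{\Gamma(b_\bk)}\,\bx^{n\bk}n^{b_\bk-1}+O\bigl(n^{\max(\beta,1)-2+\kappa+\eps}\bigr).
\]
\end{theorem}

The sum is finite. If $\beta\geq1$, in particular if $\bs'=0$, the error is smaller than the leading terms by a factor $n^{-1+\kappa+\eps}$. The proof needs two lemmas.

\begin{lemma}\label{lem_quant}
Let $a$ be almost periodic and $0\leq\kappa<1$. Assume that $a_m=O(m^\kappa)$, and that $\sum_{m\leq N}a_m\bar\la^m=b(\la)N+O_\la(N^\kappa)$ whenever $\Re b(\la)>0$. Then $L_\la(\infty)=\lim_nL_\la(n)$ exists for these $\la$, and for every $\eps>0$
\[
h_n=\sum_{\Re b(\la)>\eps}\frac{L_\la(\infty)}{\Gamma(b(\la))}\,\la^nn^{b(\la)-1}+O\bigl(n^{\max(\beta,1)-2+\kappa+\eps}\bigr).
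\]
\end{lemma}

\begin{proof}
The limits exist by partial summation. Choose $0<\eta<\min(\eps/3,1-\kappa)$, and put $\Lambda'=\{\la:\Re b(\la)>\eta\}$ and $\gamma=\max(\beta-1,2\eta)$. Take a trigonometric polynomial at distance less than $\eta/(1+|\Lambda'|)$ from $a$, and replace its coefficient at each $\la\in\Lambda'$ by $b(\la)$. This gives
\[
a_m=\sum_\la c(\la)\la^m+d_m,\qquad\norm d_*<\eta,
\]
with $c=b$ on $\Lambda'$ and $\Re c\leq2\eta$ elsewhere. Accordingly $F=QE$, where
\[
Q(t)=\sum_nQ_nt^n=\prod_\la(1-\la t)^{-c(\la)},\qquad E(t)=\sum_jE_jt^j=\exp\Bigl(\sum_m\frac{d_m}mt^m\Bigr).
\]

Let $A_n^b$ be the coefficient of $t^n$ in $(1-t)^{-b}$, so that $A_n^b=n^{b-1}(1/\Gamma(b)+O(1/n))$. Put $\theta_\la=\prod_{\mu\neq\la}(1-\mu\bar\la)^{-c(\mu)}$. Singularity analysis of the finite product $Q$ \cite[Theorem VI.5]{FS} gives $Q_n=\sum_\la\la^n\bigl(\theta_\la A_n^{c(\la)}+O(n_+^{\Re c(\la)-2})\bigr)$. Hence
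\begin{equation}\label{eq_Q}
Q_n=\sum_{\la\in\Lambda'}\theta_\la\la^nA_n^{b(\la)}+O(n_+^{\gamma-1}).
\end{equation}

By \eqref{eq_crude}, $\sum_{j\leq N}|E_j|\ll N^\eta$. The recursion \eqref{eq_gf} for $E$ then gives $E_j\ll j_+^{\kappa+\eta-1}$. For $\la\in\Lambda'$ it also gives
\[
\sum_{j\leq N}jE_j\bar\la^j=\sum_{i<N}E_i\bar\la^i\sum_{m\leq N-i}d_m\bar\la^m\ll N^{\kappa+\eta}.
\]
Since $\kappa+\eta<1$, partial summation shows that
\begin{equation}\label{eq_Esum}
\sum_{j\leq N}E_j\bar\la^j=\xi_\la+O(N_+^{\kappa+\eta-1})
\end{equation}
for some $\xi_\la\in\C$. By Abel's theorem $\xi_\la=\exp(\sum_md_m\bar\la^m/m)$, and thus $\theta_\la\xi_\la=L_\la(\infty)$.

We insert \eqref{eq_Q} into $h_n=\sum_jE_jQ_{n-j}$. The error term contributes at most a constant times
\begin{equation}\label{eq_conv}
\sum_{j=0}^nj_+^{\kappa+\eta-1}(n-j)_+^{\gamma-1}\ll n^{\gamma+\kappa+\eta-1}.
\end{equation}
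For $\la\in\Lambda'$ and $b=b(\la)$ we have $A_n^{b-1}\ll n_+^{\gamma-1}$. So \eqref{eq_Esum} and \eqref{eq_conv} give
\[
\sum_{j=0}^nE_j\bar\la^jA_{n-j}^b=\sum_{j=0}^n\Bigl(\sum_{i\leq j}E_i\bar\la^i\Bigr)A_{n-j}^{b-1}=\xi_\la A_n^b+O(n^{\gamma+\kappa+\eta-1}).
\]
We have $\gamma+\kappa+\eta-1\leq\max(\beta,1)-2+\kappa+\eps$. Replacing $A_n^b$ by $n^{b-1}/\Gamma(b)$ costs $O(n^{\beta-2})$, and dropping the terms with $\Re b\leq\eps$ costs $O(n^{\eps-1})$. Both are within the stated error.
\end{proof}

\begin{lemma}\label{lem_discrepancy}
Let $\ba$ be generic and $0\leq\kappa<1$. Let $\phi(\bu)=\prod_j\phi_j(u_j)$, where each $\phi_j$ has period $1$, is $C^1$ on $(0,1)$, and satisfies $\phi_j^{(i)}(u)\ll\di u^{-\kappa-i}$ for $i=0,1$. Then for every $\eps>0$
\[
\sum_{m\leq N}\phi(m\ba)=N\int\phi+O(N^{\kappa+\eps}).
\]
\end{lemma}

\begin{proof}
Cut $(0,1)$ at the points $2^{-i}$ and $1-2^{-i}$, $i\geq1$. This divides $(0,1)^p$ into boxes $X$, and $\prod_j\di{u_j}\asymp|X|$ on $X$, where $|X|$ is the volume. Let $I$ be the $j$-th side of $X$. By the fundamental theorem of calculus, $\phi_j\mathbf 1_I$ is an integral of indicator functions of intervals, against a measure of total variation $O(|I|^{-\kappa})$. Therefore
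\[
\Bigl|\sum_{m\leq N}(\phi\mathbf 1_X)(m\ba)-N\int_X\phi\Bigr|\ll ND_N|X|^{-\kappa}.
\]
Fix $\eta>0$ and a small constant $c>0$. There are $O((\log N)^p)$ boxes with $|X|\geq cN^{-1-\eta}$, and they give a total error $O(N^{\kappa+3\eta})$. The other boxes contain no point $m\ba$ with $m\leq N$, since $\ba$ is generic. The integral of $|\phi|$ over them is $\ll\sum|X|^{1-\kappa}\ll N^{\kappa-1}$. Take $\eta=\eps/3$.
\end{proof}

\begin{proof}[Proof of theorem~\ref{thm_generic}]
Lemma~\ref{lem_discrepancy} with $\phi=w$ gives \eqref{eq_wmean}. By lemma~\ref{lem_ap} and \eqref{eq_bk}, $a$ is almost periodic with $b(\bx^\bk)=b_\bk$, and all other means vanish. Choose $\kappa'$ with $\kappa<\kappa'<\min(1,\kappa+\eps/2)$. Then $a_m=O(m^{\kappa'})$ because $\ba$ is generic. Lemma~\ref{lem_discrepancy} gives
\[
\sum_{m\leq N}a_m\bx^{-m\bk}=b_\bk N+O_\bk(N^{\kappa'})\qquad(\bk\in\Z^p).
\]
So the series converge, and we can apply lemma~\ref{lem_quant} with $\kappa'$ and $\eps/2$. The terms with $\eps/2<\Re b_\bk\leq\eps$ are absorbed by the error.
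\end{proof}

\section{Concluding remarks}

For every $x\in\T$ that is not a root of unity, theorem~\ref{thm_growth} locates the line $\Re s=-1/\tau$ at which polynomial growth of $\E{Z_n^s(x)}$ ends, and it gives the asymptotics to the right of this line. The following questions are not answered here.
\begin{enumerate}
\item For $\tau<\infty$, what is the exact growth on the line $\Re s=-1/\tau$? We have only theorem~\ref{thm_growth}(3) and the cases covered by theorem~\ref{thm_brjuno}.
\item What replaces \eqref{eq_growth} for mixed moments with $\sigma<0$ and $\beta\leq|\sigma|\tau<1$? In this range the contribution $a_n/n$ of the $n$-cycles alone can compete with $n^{\beta-1}$.
\item What is the exact condition for convergence of the amplitudes when $s$ is not real? For $\sigma>0$ the factor $q^{-1-s}$ in lemma~\ref{lem_riemann} then oscillates.
\end{enumerate}

\end{document}
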